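# Sparsifying Similarity Graphs of at Most Quadratic Growth in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The pairwise similarities of $D$ vectors in $N$ dimensions form a weighted graph that is often too large to write down. We give a randomized algorithm that builds a spectral sparsifier of this graph directly from the vectors. It applies to integer vectors with polynomially bounded entries, weighted by any fixed power $q\le 2$ of the absolute cosine. For sets it also applies to such powers of the Jaccard, Dice and Overlap measures. At constant accuracy, and up to factors polylogarithmic in $ND$, it takes time linear in the number of nonzero entries and memory linear in $D$. It needs no similarity threshold and no sparsity assumption.

For every fixed $q$ we also determine, up to such factors, the optimal multi-pass memory, $D^{\max(1,2-2/q)}$. For sets we determine the optimal multi-round MapReduce shuffle size, $D^{\max(1,2-1/q)}$. For sets of comparable size, nearly linear time extends to $q=3$.

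## 1. Introduction

All-pairs similarity is frequently an intermediate step. The scores become the edge weights of a graph, and the application runs on that graph. We show that the graph can be approximated, in a sense strong enough for many such applications, at about the cost of reading the data.

Take $D$ words and $N$ documents, and represent each word by the set of documents containing it. If documents have at most $L$ words, enumerating co-occurrences costs $O(NL^2)$. The DISCO scheme of Bosagh Zadeh and Goel (2013) estimates all cosines above a threshold $\tau$ with shuffle size $O(DL\log(D)/\tau)$. This removes $N$, but two limitations remain. The factor $L$ can be as large as $D$, and they show that listing the similar pairs requires it. Also, there is no relative guarantee below the threshold, although weak edges may carry all the weight between two clusters.

We remove both limitations by asking for a *spectral sparsifier*: a reweighted subgraph with about $D$ edges that preserves the Laplacian quadratic form within $1\pm\epsilon$. It can replace the full graph in several tasks.

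- **Clustering.** Every cut and every Laplacian eigenvalue is preserved within $1\pm\epsilon$.
- **Label propagation.** Solutions of regularized Laplacian systems are preserved up to relative error $O(\epsilon)$ in the energy norm.
- **Recommendation by random walks.** All commute times are preserved within $1\pm O(\epsilon)$.

Applications commonly transform the scores first. They square them to suppress weak edges, take absolute values of signed correlations, or record only whether two sets intersect. The resulting graph is no longer a sum of contributions from individual documents, and this is the main difficulty.

Our results depend on how fast a weight grows with the inner product. Near-linear cost is achieved up to the first power for shuffle size on sets, and up to the second power for time and memory on signed vectors. For time on sets of comparable size, it is achieved up to the third power. The thresholds for shuffle size and memory are sharp. Table 1 gives the bounds for all powers.

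The method rests on one observation. For any partition of the dictionary, adding up the vectors in each cell does not increase the total number of nonzero entries. Each word can then take an inner product with *a cell of its own choosing*, at a cost proportional to its own number of nonzeros. We use this freedom to sample edges by effective resistance without knowing their weights in advance.

Three restrictions should be kept in mind. First, the output is a sparsifier and does not list every similar pair. Second, we use $O(\log ND)$ passes or $O(\log^2 ND)$ MapReduce rounds, whereas DISCO uses one. Third, independence of the dimension holds up to powers of $\log N$.

## 2. Formal Preliminaries

The data is a matrix $A\in\mathbb Z^{N\times D}$, given row by row as lists of nonzero entries. Put $n=ND$, and assume that all entries have absolute value $n^{O(1)}$. Rows are *documents*. The columns $a_1,\dots,a_D$, assumed nonzero, are *words*. Write

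$$\#(x)=\langle a_x,a_x\rangle,\qquad \#(x,y)=|\langle a_x,a_y\rangle| .$$

We call $\#(x)$ the *magnitude* of $x$. Let $\Delta_x$ be the number of nonzeros of $a_x$, and let $\mathrm{nnz}=\sum_x\Delta_x$. We number the words so that $\Delta_1\le\dots\le\Delta_D$.

*Set data* means that $A$ has 0/1 entries. The Cosine, Jaccard, Dice and Overlap measures are

$$\frac{\#(x,y)}{\sqrt{\#(x)\#(y)}},\quad \frac{\#(x,y)}{\#(x)+\#(y)-\#(x,y)},\quad \frac{2\#(x,y)}{\#(x)+\#(y)},\quad \frac{\#(x,y)}{\min(\#(x),\#(y))}.$$

We use the last three only for set data.

A *similarity graph* has symmetric weights $w_{xy}$, computable in constant time from $\#(x,y)$, $\#(x)$ and $\#(y)$. A weight is zero exactly when $\#(x,y)=0$. Otherwise it lies between known bounds $w_{\min}=n^{-O(1)}$ and $w_{\max}=n^{O(1)}$.

The graph has *growth* $q\ge1$ if, for a constant $c>0$,

$$w_{xy'}\ \ge\ c\,\min\Big\{1,\Big(\frac{\#(x,y')}{\#(x,y)}\Big)^{q}\Big\}\,w_{xy}\tag{1}$$

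whenever $\#(x,y)>0$ and $\#(y)/2\le\#(y')\le2\#(y)$.

The $q$-th power of each of the four measures has growth $q$. This is immediate for Cosine, Dice and Overlap, and Jaccard is within a factor 2 of Dice. Growth $q$ implies every larger growth. Powers below 1, the weights $\log(1+\#(x,y))$, and the unweighted intersection graph all have growth 1. For powers below 1, read $q=1$ in every bound.

The Laplacian is $\mathcal L=\sum_{x<y}w_{xy}b_{xy}b_{xy}^T$, where $b_{xy}=e_x-e_y$. An *$\epsilon$-sparsifier* is a reweighted subgraph whose Laplacian satisfies $(1-\epsilon)\mathcal L\preceq\tilde{\mathcal L}\preceq(1+\epsilon)\mathcal L$.Throughout, $q$ is fixed and $1/D\le\epsilon\le1/2$. The notation $\tilde O$ hides powers of $\log n$. "With high probability" means with probability $1-n^{-C}$ for any desired constant $C$.

| Resource | Data | Upper bound at constant $\epsilon$, up to logarithms | Lower bound |
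|---|---|---|---|
| Shuffle size | sets, powers of the four measures | $D^{\max(1,2-1/q)}$ | matching |
| Memory | integer vectors | $D^{\max(1,2-2/q)}$ | matching |
| Time | integer vectors | $\mathrm{nnz}\cdot D^{\max(0,1-2/q)}$ | optimal for $q\le2$ |
| Time | sets of size at most $\Delta$ | $D\,\Delta^{\max(1,(q+1)/4)}$ | optimal for $q\le3$ if $\mathrm{nnz}=\Theta(D\Delta)$ |
| Time | sets, documents of length at most $L$, $q\ge2$ | $\mathrm{nnz}\cdot L^{(q-2)/(q-1)}$ | see Theorem 10 |

*Table 1: The cost of computing a sparsifier with $\tilde O(D/\epsilon^2)$ edges for a graph of growth $q$. Matching bounds allow polylogarithmically many passes or rounds.*

We use two standard tools.

**Resistance embeddings** (Spielman and Srivastava, 2011). Given a graph with $m$ edges and polynomially bounded weights, one can assign its vertices points in $O(\log n)$ dimensions in $\tilde O(m)$ time. With high probability, all squared distances are within a factor 2 of the effective resistances.

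**Matrix concentration** (Tropp, 2012). Let $X_i$ be independent positive semidefinite $D\times D$ matrices with $\|X_i\|\le\beta$ and $\sum_i\mathbb EX_i\preceq I$. For $\epsilon\le1$,

$$\Pr\Big[\big\|\textstyle\sum_i(X_i-\mathbb EX_i)\big\|>\epsilon\Big]\le2D\exp(-\epsilon^2/(3\beta)).$$

## 3. Complexity Measures

Time is measured on a word RAM with $O(\log n)$-bit words. A streaming algorithm reads the documents in several passes and holds its output in memory at the end.

In MapReduce, each mapper sees one document, and there are no combiners. The *shuffle size* is the total number of $O(\log n)$-bit records emitted. The *reduce-key size* is the largest number of records sent to one key in a round.

As in DISCO, the magnitudes are known and mappers can read shared side information. A coordinator updates this information between rounds using the reducers' outputs. In our algorithm its size obeys the same bound as the shuffle size. Our lower bound allows it to be arbitrarily large.

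## 4. Related Work

DISCO belongs to a family of methods that sample co-occurrences (Cohen and Lewis, 1999; Campagna and Pagh, 2012; Sharma, Seshadhri and Goel, 2017). These methods find large entries of $A^TA$. Bosagh Zadeh and Carlsson (2013) use such sampling to approximate its singular values. Exact and sketched sparse products are studied by Pagh (2013), Abboud, Bringmann, Fischer and Künnemann (2024), and Bringmann, Fischer and Nakos (2026). None of these gives relative guarantees for all cuts in nearly linear time.

The closest work is by Alman, Chu, Schild and Song (2020), who sparsify the graph with weights $|\langle a_x,a_y\rangle|$ in time $D^{1+o(1)}\mathrm{poly}(N)$ at constant accuracy. Theorem 6 replaces this with $\tilde O(\mathrm{nnz})$ and covers every power up to 2. Quanrud (2021) treats metrics and smooth kernels. Bakshi, Indyk, Kacham, Silwal and Zhou (2023) use kernel density queries, at a cost polynomial in the inverse of the smallest weight. Our weights may vanish, and our cost is polylogarithmic in their range.

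One case of our time bound was already known. For nonnegative data, the first power of Cosine is a sum of one weighted clique per document. It can be sparsified by the methods of Peng and Spielman (2014) and Kyng, Lee, Peng, Sachdeva and Spielman (2016). Extending that approach to an integer power $q$ by tensoring creates $\sum_x\Delta_x^q$ nonzeros, and the approach does not handle absolute values.

We borrow several techniques.

- The chain of regularized Laplacians is from Li, Miller and Peng (2013). Kapralov, Lee, Musco, Musco and Sidford (2014) combine it with heavy-hitter recovery, and Kapralov et al. (2020) group vertices by a resistance embedding. Those streaming algorithms, like that of Chen, Khanna and Li (2022), process edges individually, which we cannot afford.
- Lemma 4 is the standard recovery argument of Charikar, Chen and Farach-Colton (2002) and Cormode and Muthukrishnan (2005).
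- The tuples in Section 7 follow MinHash (Broder, 1997) and Chosen Path (Christiani and Pagh, 2017).
- Our unconditional lower bounds adapt the argument for frequency moments (Bar-Yossef, Jayram, Kumar and Sivakumar, 2004).

The main new ingredient is the reduction in Theorem 3.

## 5. Algorithms and Methods

We reduce sparsification to finding a word that stands out within a given group. For a word $x$, a set of words $U$, and $t\ge1$, define

$$\mathrm{load}_p(x,U,t)=\sum_{y\in U}\min\{1,(\#(x,y)/t)^p\}.$$

Fix $\lambda=C\log n$ for a sufficiently large constant $C$. A word $y\in U$ is *exposed* for the *request* $(x,U)$ if $\#(x,y)>0$ and

$$\mathrm{load}_q(x,U,\#(x,y))\le\lambda .$$

A *batch* consists of $\tilde O(1)$ partitions of the dictionary and a list of requests $(x,U)$, where each $U$ is a cell of one of the partitions. A *finder* returns, for each request, a list of words that includes all the exposed ones, along with their weights to $x$. The lists may contain other words too.

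### 5.1 Grouping the Dictionary

We first group words so that resistance and magnitude are both controlled within a group.

**Lemma 1.** *Let $z_1,\dots,z_D\in\mathbb Z^k$ be distinct, with $k=O(\log n)$ and coordinates of size $n^{O(1)}$. In $\tilde O(D)$ time one can construct $\tilde O(1)$ partitions and, for each $x$, a family $\mathcal C_x$ of $\tilde O(1)$ cells with the following property. Every $y>x$ lies in some $U\in\mathcal C_x$ such that all $y'\in U$ satisfy*

$$y'>x,\qquad \#(y)/2\le\#(y')\le2\#(y),\qquad \|z_x-z_{y'}\|^2\ge\frac{\|z_x-z_y\|^2}{4k}.$$

*Proof.* For each coordinate $i$ and powers of two $\alpha,\beta\le n^{O(1)}$, partition the words by the triple

$$\big(\lfloor z_y(i)/\alpha\rfloor,\ \lfloor y/\beta\rfloor,\ \lfloor\log_2\#(y)\rfloor\big).$$

A cell is specified by a dyadic interval $J$ of coordinate values, a dyadic interval $I$ of word indices, and a magnitude class.

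Call $J$ *far* from an integer $u$ if $\mathrm{dist}(u,J)\ge|J|$. Every integer other than $u$ lies in a maximal far interval. The parent of such an interval is not far, so $\mathrm{dist}(u,J)<3|J|$. Hence there are $O(1)$ maximal far intervals of each length.

Let $\mathcal C_x$ contain, for every $i$, the cells in which $J$ is maximal far from $z_x(i)$ and $I$ belongs to a fixed tiling of $\{x+1,\dots,D\}$ by $O(\log D)$ dyadic intervals.

Given $y>x$, choose $i$ maximizing $|z_x(i)-z_y(i)|$, and take the corresponding cell containing $y$. The first two properties hold by construction. Distances from $z_x(i)$ to points of $J$ differ by at most a factor 2, which gives the third. ∎

### 5.2 Sampling Edges of Unknown Weight

Fix $\gamma>0$ between $n^{-O(1)}$ and $n^{O(1)}$. Put $K=\mathcal L+\gamma I$ and $R_{xy}=b_{xy}^TK^{-1}b_{xy}$. Suppose we have points $z_x$, on a grid of spacing $n^{-O(1)}$, with

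$$R_{xy}\le\tilde R_{xy}:=\|z_x-z_y\|^2\le C_0R_{xy}\tag{2}$$

for an integer constant $C_0$. Define

$$\tau_{xy}=w_{xy}\tilde R_{xy},\qquad T_x=\sum_{y>x}\tau_{xy}.$$

Suppose also that we have integer *budgets* $\Lambda_x$ with $\max(1,T_x)\le\Lambda_x\le n^{O(1)}$.

For an edge $x<y$, let $\pi_{xy}$ be the largest power of two not exceeding $\tau_{xy}/\Lambda_x$. Then $\sum_{y>x}\pi_{xy}\le1$ and $\pi_{xy}\ge n^{-O(1)}$. The algorithm learns $\pi_{xy}$ only when it learns $w_{xy}$.

Give each word a uniformly random string $h(y)$ of $O(\log n)$ bits. A *trial* is a pair $(x,\theta)$, where $\theta$ is a string of the same length. It *selects* the edge $x<y$ if $h(y)$ and $\theta$ agree in their first $\log_2(1/\pi_{xy})$ bits. Let $\kappa=\lceil C'\lambda\log(n)/\epsilon^2\rceil$ for a large constant $C'$.

**Algorithm 1: SampleStage**

1. Draw $h$. Construct the partitions and families of Lemma 1.
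2. For each $x$, create $\kappa\Lambda_x$ trials with independent uniform strings $\theta$.
3. For each trial $(x,\theta)$, each $U\in\mathcal C_x$, and each prefix of $\theta$, request $(x,U')$. Here $U'$ consists of the words of $U$ whose strings have that prefix.
4. Call the finder. For each trial, use the returned weights to determine which distinct listed words it selects.
5. For each selection, add weight $w_{xy}/(\kappa\Lambda_x\pi_{xy})$ to the edge $xy$ of $\tilde{\mathcal L}$. Let $d_x$ count the selections made by trials of $x$.

The requests form a batch, since refining each partition by each prefix length still gives $\tilde O(1)$ partitions.

The strings $h$ are shared, which allows work to be shared. The strings $\theta$ are private. Without them, all words of a dense cluster would select the same few neighbors, and the sample would be a union of a few stars.

**Lemma 2.** *With high probability, SampleStage finds every selected edge, and*

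$$-\epsilon K\preceq\tilde{\mathcal L}-\mathcal L\preceq\epsilon K,\qquad T_x\le4(d_x/\kappa+1),\qquad d_x/\kappa\le2T_x+1\quad\text{for all }x.$$

*Proof.* We first establish two properties of $h$.

*No trial selects more than $\lambda$ edges.* For fixed $(x,\theta)$, the selection events are independent over $y$, and their probabilities sum to at most 1. Apply a Chernoff bound and a union bound over all $n^{O(1)}$ possible pairs $(x,\theta)$.

*Every selected edge is exposed in some request of its trial.* Fix an edge $x<y$ and take its cell $U$ from Lemma 1. Condition (1) and that lemma give, for every $y'\in U$,

$$\min\Big\{1,\Big(\frac{\#(x,y')}{\#(x,y)}\Big)^q\Big\}\le\frac{4k}{c}\,\frac{\tau_{xy'}}{\tau_{xy}}.$$

All words of $U$ come after $x$, so summing gives

$$\mathrm{load}_q(x,U,\#(x,y))\le\frac{4k}{c}\,\frac{\Lambda_x}{\tau_{xy}}\le\frac{4k}{c\,\pi_{xy}}.$$

Let $U'$ contain the words of $U$ whose strings agree with $h(y)$ in the first $\log_2(1/\pi_{xy})$ bits. Given $h(y)$, each other word of $U$ belongs to $U'$ independently with probability $\pi_{xy}$. The load of $U'$ is therefore a sum of independent terms in $[0,1]$ with mean at most $1+4k/c=O(\log n)$. With high probability it is at most $\lambda$, simultaneously for all edges. Any trial that selects $xy$ requests exactly this $U'$, so the finder lists $y$.

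Now fix an $h$ with both properties. The trials are independent. Each trial of $x$ selects $xy$ with probability exactly $\pi_{xy}$, so $\mathbb E\tilde{\mathcal L}=\mathcal L$. After multiplying by $K^{-1/2}$ on both sides, one selection contributes a matrix of norm

$$\frac{w_{xy}R_{xy}}{\kappa\Lambda_x\pi_{xy}}\le\frac{2w_{xy}R_{xy}}{\kappa\tau_{xy}}\le\frac2\kappa .$$

One trial thus contributes norm at most $2\lambda/\kappa$. Matrix concentration gives the first conclusion.

Finally, $d_x$ is a sum of independent terms in $[0,\lambda]$, with mean $\mu\in[\kappa T_x/2,\kappa T_x]$. With high probability $|d_x-\mu|\le\mu/2+\kappa$. The other two conclusions follow. ∎

### 5.3 The Reduction

Each stage supplies both the embedding and the budgets for the next one.

**Theorem 3.** *Given the magnitudes, the numbers $\Delta_x$, and a finder, an $\epsilon$-sparsifier with $\tilde O(D/\epsilon^2)$ edges can be computed with high probability using $O(\log n)$ batches. In each batch, the number $m_x$ of requests made by $x$ satisfies*

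$$\sum_xm_x=\tilde O(D/\epsilon^2),\qquad\sum_xm_x\Delta_x=\tilde O(\mathrm{nnz}/\epsilon^2).$$

*Apart from calling the finder and processing its lists, the algorithm uses $\tilde O(D/\epsilon^2)$ time and memory.*

*Proof.* Set $\gamma_s=2^{1-s}Dw_{\max}$ and $K_s=\mathcal L+\gamma_sI$. Run SampleStage for $s=0,\dots,S$, where $S=O(\log n)$ is the first index with $\gamma_S\le w_{\min}/D^2$. Note that $K_{s+1}\preceq K_s\preceq2K_{s+1}$.

*Embeddings.* At stage 0 put $\tilde K=\gamma_0I$. At stage $s\ge1$ put $\tilde K=\tilde{\mathcal L}_{s-1}+\gamma_{s-1}I$. Since $\|\mathcal L\|\le\gamma_0$, and by Lemma 2, in both cases

$$K_s/2\preceq\tilde K\preceq3K_s.$$

The quantity $b_{xy}^T\tilde K^{-1}b_{xy}$ is an effective resistance in the previous sample, augmented with one extra vertex joined to every word. A resistance embedding of that graph, scaled and rounded, satisfies (2).

*Budgets.* At stage 0 we have $R_{xy}\le2/\gamma_0$, so $\Lambda_x=C_0$ is a valid budget. Passing to the next stage at most doubles each $R_{xy}$, so it multiplies $T_x$ by at most $2C_0$. By Lemma 2 we may take the next budget to be

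$$\Lambda_x=\lceil8C_0(d_x/\kappa+1)\rceil .$$

Both this budget and $d_x/\kappa$ are $O(1+\ell_x)$, where $\ell_x=\sum_{y>x}w_{xy}R_{xy}$ is evaluated at the stage just completed.

*Cost.* Let $\mathcal L_{\ge u}$ be the Laplacian induced on $\{u,\dots,D\}$. Because $0\preceq\mathcal L_{\ge u}\preceq K$,

$$\sum_{x\ge u}\ell_x=\mathrm{tr}(K^{-1}\mathcal L_{\ge u})\le\mathrm{rank}(\mathcal L_{\ge u})\le D-u+1.$$

In particular $\sum_x\ell_x\le D$. With $\Delta_0=0$, the ordering of the words also gives

$$\sum_x\Delta_x\ell_x=\sum_u(\Delta_u-\Delta_{u-1})\sum_{x\ge u}\ell_x\le\sum_u(\Delta_u-\Delta_{u-1})(D-u+1)=\mathrm{nnz}.$$

Since $m_x=\tilde O(\kappa\Lambda_x)$, both bounds on the requests follow. Each stage produces $\sum_xd_x=O(\kappa D)$ edges at most.

*Accuracy.* Every nonzero eigenvalue of $\mathcal L$ is at least $w_{\min}/D^2$. To see this, take a unit vector supported on one component and summing to zero. Two of its entries differ by at least $D^{-1/2}$. Apply Cauchy–Schwarz along a path between them.

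Hence $K_S\preceq2\mathcal L$ on the orthogonal complement of $\ker\mathcal L$. The sample is a subgraph, so $\tilde{\mathcal L}_S$ also vanishes on $\ker\mathcal L$. By Lemma 2 it is a $2\epsilon$-sparsifier. Replace $\epsilon$ by $\epsilon/2$. ∎

This proof uses only condition (1) and the range of the weights. It does not require them to be an exact function of the counts.

### 5.4 Finding Exposed Words

A *labeling* gives each word a label and a sign $\sigma_y\in\{\pm1\}$. A *sum query* specifies a word $x$, a labeling and a label. It asks for $\sum_y\sigma_y\langle a_x,a_y\rangle$, summed over the words with that label. Labeling each word by itself lets us ask for a single inner product.

**Lemma 4.** *Let $p\in\{1,2\}$ and $B\ge1$. For each request $(x,U)$ of a batch, $\tilde O(B)$ sum queries for $x$ produce a list of $\tilde O(B)$ words. With high probability the list contains every $y\in U$ with $\#(x,y)>0$ and $\mathrm{load}_p(x,U,\#(x,y))\le B$. The whole batch uses $\tilde O(1)$ labelings.*

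*For $p=2$ the answers must be exact. For $p=1$ the data must be sets, all signs are positive, and answers with relative error $1/10$ suffice.*

*Proof.* Let $\beta=\lceil\log_2D\rceil$, and give the words distinct $\beta$-bit names. Hash the words independently into $\lceil100\beta B\rceil$ buckets. If $p=2$, also choose independent random signs. For each partition and bit position, label a word by its cell, its bucket, and that bit of its name.

For each bucket within $U$ and each bit position, query the two halves of the bucket. Record the bit value whose answer is larger in absolute value. This spells one candidate name per bucket.

Fix $y$ as in the statement, and put $t=\#(x,y)$. By Markov's inequality, with probability at least $0.9$ the other words of $U$ in its bucket have load at most $1/(10\beta)$. In that event none has count $t$ or more, and their counts satisfy

$$\sum_{y'}\#(x,y')^p\le t^p/(10\beta).$$

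If $p=1$, the half containing $y$ has sum at least $t$, and the other has sum at most $t/10$. Every bit is then read correctly.

If $p=2$, Chebyshev's inequality shows that the other words contribute $t/2$ or more in absolute value to some half, for some bit, with probability at most $4\beta/(10\beta)=0.4$. Otherwise every bit is read correctly.

Thus $y$ is listed with probability above $1/2$. Repeat $O(\log n)$ times. ∎

To apply the lemma we compare loads. If $q\le p$, then $\mathrm{load}_p\le\mathrm{load}_q$. If $q\ge p$, then

$$\mathrm{load}_p\le D^{1-p/q}\,\mathrm{load}_q^{\,p/q},\qquad \mathrm{load}_p\le t^{q-p}\,\mathrm{load}_q.\tag{3}$$

The first inequality is Hölder's. The second holds because nonzero counts are at least 1. Consequently, Lemma 4 lists all exposed words when

$$B=B_p:=\lambda D^{\max(0,1-p/q)}.$$

One further sum query per listed word gives its weight.

## 6. The Streaming and MapReduce Models

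### 6.1 Time and Memory

**Lemma 5.** *Suppose there are $\tilde O(1)$ labelings and $Q_x$ sum queries for each word $x$. One pass answers them all exactly, in time $\tilde O(\mathrm{nnz}+\sum_xQ_x\Delta_x)$ and memory $\tilde O(D+\sum_xQ_x)$.*

*Proof.* On reading document $i$, compute $\sum_y\sigma_yA_{iy}$ for each label occurring in it, under each labeling. Store these sums in a search tree. For each word $x$ of the document and each query for $x$, look up the relevant sum, multiply it by $A_{ix}$, and add it to that query's counter. Then discard the tree. ∎

**Theorem 6.** *For integer data with polynomially bounded entries and a similarity graph of growth $q$, an $\epsilon$-sparsifier with $\tilde O(D/\epsilon^2)$ edges can be computed with high probability in $O(\log n)$ passes. The time and memory are*

$$\tilde O\big(\mathrm{nnz}\cdot D^{\max(0,1-2/q)}/\epsilon^2\big)\quad\text{and}\quad\tilde O\big(D^{\max(1,2-2/q)}/\epsilon^2\big).$$

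*In particular, for $q\le2$ they are $\tilde O(\mathrm{nnz}/\epsilon^2)$ and $\tilde O(D/\epsilon^2)$.*

*Proof.* One pass computes the magnitudes and the numbers $\Delta_x$. Apply Theorem 3 with the finder of Lemma 4, taking $p=2$ and $B=B_2$. Each batch needs one pass to form the lists and one to compute their weights. We have $Q_x=\tilde O(B_2m_x)$, so Lemma 5 and the two bounds of Theorem 3 give the result. ∎

### 6.2 Shuffle Size

Exact sums could require an emission from every document. For set data we instead sample in the manner of DISCO, finding the sampling rate by doubling.

**Theorem 7.** *For set data with known magnitudes, weighted by the $q$-th power of any of the four measures, an $\epsilon$-sparsifier with $\tilde O(D/\epsilon^2)$ edges can be computed with high probability in $O(\log^2n)$ MapReduce rounds. The shuffle size is*

$$\tilde O\big(D^{\max(1,2-1/q)}/\epsilon^4\big),$$

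*and the reduce-key size is $O(\log(n)/\epsilon^2)$.*

*Proof.* A sum query with positive signs has the form $V=\sum_ic_i\le n$. Here $c_i$ is a nonnegative integer that the mapper of document $i$ can compute. We estimate $V$ with relative error $\eta$, a sufficiently small constant multiple of $\epsilon$.

Put $M=C''\log(n)/\eta^2$ for a large constant $C''$. Start with $\rho=2^{-\lceil\log_2n\rceil}$, and double $\rho$ each round. With probability $\min(1,\rho c_i)$, mapper $i$ emits $\max(c_i,1/\rho)$, keyed by the query. The reducer adds the values to obtain $\hat V$. The query stops when $\rho\hat V\ge M$ or $\rho=1$.

The estimate is unbiased, and each nonconstant summand is at most $1/\rho$. By a Chernoff bound, with high probability every round satisfies

$$|\hat V-V|\le\tfrac\eta2\max(V,M/\rho).$$

If $\rho\hat V\ge M$, this forces $V\ge M/(2\rho)$, so the error is at most $\eta V$. At $\rho=1$ the answer is exact. If the query continues, then $V<2M/\rho$, and the next round has at most $4M$ expected emissions. The first round has at most one in expectation. So with high probability each query receives $O(M)$ records in each of $O(\log n)$ rounds.

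Use these estimates in Lemma 4, with $p=1$ and $B=B_1$. Estimate the count of a listed pair in the same way, and reuse the estimate if the pair is listed again.

For the analysis, imagine that the coins for all pairs were tossed in advance. With high probability they define a graph with the same edges and with weights $(1\pm O(\eta))w_{xy}$. For Jaccard this uses the fact that its denominator is at least its numerator. This graph still satisfies (1), so Theorem 3 sparsifies it.

There are $\tilde O(DB_1/\epsilon^2)$ queries in total, each costing $\tilde O(1/\epsilon^2)$ records. The side information consists of the labelings and the active queries. ∎

## 7. Faster Algorithms for Sets

For sets, a different finder improves the running time beyond the second power. It indexes the whole data set, so it does not share the memory bound of Theorem 6.

**Theorem 8.** *For set data and a similarity graph of growth $q$, an $\epsilon$-sparsifier with $\tilde O(D/\epsilon^2)$ edges can be computed with high probability in time*

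*(a) $\tilde O\big(D\,\Delta^{\max(1,(q+1)/4)}/\epsilon^2\big)$, if every word occurs in at most $\Delta$ documents;*

*(b) $\tilde O\big(\mathrm{nnz}\cdot L^{(q-2)/(q-1)}/\epsilon^2\big)$, if $q\ge2$ and every document has at most $L$ words.*

*Proof.* For each power of two $t$, we find the exposed words $y$ with $t\le\#(x,y)<2t$. If a request has such a word, then

$$\mathrm{load}_q(x,U,t)\le2^q\lambda.\tag{4}$$

Choose an integer $r=O(1)$ as specified below. Draw independent sets of documents $S_1,\dots,S_r$, each containing every document independently with probability $1/t$. The *features* of a word are the tuples in $S_1\times\dots\times S_r$ all of whose documents contain it. Index the words by cell and feature. For a request $(x,U)$, scan the index entries for cell $U$ and the features of $x$.

Words $x$ and $y'$ share $(\#(x,y')/t)^r$ features in expectation. If $\#(x,y')<t/10$, they share one with probability at most $10^{-r}$. If $\#(x,y')\ge t$, they share one with probability at least $(1-1/e)^r>0.6^r$.

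We cap the number of features generated for a word, and the length of a scan, at large constant multiples of the expectation bounds given below. By Markov's inequality, the desired word is still seen with probability at least $2^{-r}$.

Repeat $O(\log n)$ times, and list the words seen in at least a $4^{-r}$ fraction of the repetitions. With high probability the list contains the desired words and only words with count at least $t/10$. Under (4) there are at most $20^q\lambda$ of these, so longer lists can be discarded. Lemma 5 supplies the weights. It remains to choose $r$ and bound the expectations.

(a) We may assume $q\ge3$ and $\Delta\ge2$. Put $\nu=(q+1)/4$, and write $t=\Delta^a$ with $0\le a\le1$. Let $r$ be the least positive integer with $a(q-r)\le\nu$. Then $r\le\lceil q\rceil$.

We claim that $r(1-a)\le\nu$. This is clear for $r=1$. Otherwise minimality gives $r<q+1-\nu/a=\nu(4-1/a)$, and

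$$r(1-a)\le\nu\,(5-4a-1/a)\le\nu .$$

Each word therefore has at most $(\Delta/t)^r\le\Delta^\nu$ features in expectation. Splitting the words of $U$ at count $t$, the expected scan length under (4) is

$$\sum_{y'\in U}\Big(\frac{\#(x,y')}t\Big)^r\le2^q\lambda\Big[(\Delta/t)^r+\max(1,t^{q-r})\Big]=O(\lambda\Delta^\nu).$$

The index costs $\tilde O(D\Delta^\nu)$, and there are $\tilde O(D/\epsilon^2)$ requests.

(b) Put $t_0=L^{1/(q-1)}$. By the second inequality in (3), Lemma 4 with $p=2$ and $B=\lambda(2t_0)^{q-2}$ finds all exposed words with count at most $2t_0$.

For larger counts we have $t>t_0$, and we take $r=1$. A word has at most $\Delta_x$ features, and the expected scan length is at most $\Delta_xL/t$.

Since $t_0^{q-2}=L/t_0=L^{(q-2)/(q-1)}$, a request by $x$ costs $\tilde O(\Delta_xL^{(q-2)/(q-1)})$ in both cases. Sum over the requests using Theorem 3. ∎

## 8. Lower Bounds

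The exponents for memory and shuffle size are optimal even when documents have only two words.

We use the following theorem of Gronemeier (2009) and Jayram (2009). Suppose $k$ players hold subsets of a universe of size $u$. The subsets are promised either to be pairwise disjoint, or to have one element common to all and be otherwise disjoint. Distinguishing the cases with bounded error requires $\Omega(u/k)$ bits of communication on a shared blackboard.

**Theorem 9.** *Fix a power $q>0$ of any of the four measures. Suppose an algorithm computes a $\frac12$-sparsifier with probability $0.9$ on set data with $L=2$, $N=D^{O(1)}$, and equal, known magnitudes.*

*(a) With polylogarithmically many MapReduce rounds, its shuffle size is $\Omega(D^{\max(1,2-1/q)}/\log D)$.*

*(b) With $P$ streaming passes, its memory is $\Omega(D^{\max(1,2-2/q)}/P)$ bits.*

*Proof.* Split the words into two groups of size $m=D/2$. The universe is the set of $m^2$ pairs across the groups. For each pair $(x,y)$, each player creates two documents. They are $\{x,y\}$ and $\emptyset$ if the player holds the pair, and $\{x\}$ and $\{y\}$ otherwise.

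Every magnitude equals $km$. Each of the four measures then lies between $\#(x,y)/(2km)$ and $\#(x,y)/(km)$.

First take $k=1$, and let the player hold an arbitrary subset of a fixed perfect matching. A sparsifier determines this subset, so it carries $\Omega(D)$ bits. This proves (a) for $q\le1$ and (b) for $q\le2$.

For $q>1$, take $k=\lceil2(4m)^{1/q}\rceil$. In the disjoint case, every weighted degree is at most $m(km)^{-q}$. In the intersecting case, some degree is at least

$$(k/2)^q(km)^{-q}\ge4m(km)^{-q}.$$

A $\frac12$-sparsifier distinguishes these cases.

The players simulate a MapReduce algorithm by writing all emitted records on the blackboard. They can then all simulate the reducers and the coordinator. Marking the ends of their turns costs $\tilde O(k)=o(m^2/k)$ bits. The records must therefore contain $\Omega(m^2/k)=\Omega(D^{2-1/q})$ bits.

They simulate a streaming algorithm by writing its memory at most $kP$ times. The memory is therefore $\Omega(m^2/(k^2P))=\Omega(D^{2-2/q}/P)$ bits. ∎

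For time we have a weaker, conditional statement. Rubinstein (2018) proved the following under the Strong Exponential Time Hypothesis (SETH), which we assume for randomized algorithms. For every $\delta>0$ there is $\beta\in(0,1]$ such that no $O(m^{2-\delta})$-time algorithm approximates, within $1+\beta$, the smallest Hamming distance between $m$ red and $m$ blue points in dimension $O(\log m)$.

**Theorem 10.** *Assume SETH. For every $\delta\in(0,1/2)$ there is a $q$ such that, for the $q$-th power of any of the four measures, a $\frac12$-sparsifier cannot be computed in time $O(D^{2-\delta})$. This holds even for sets of equal size at most $D^\delta$.*

*Proof.* Take Rubinstein's $\beta$ for $\delta/2$, and put $\eta=\delta/4$. Distance zero can be detected by sorting. It then suffices to distinguish, for each of $O(\log m)$ values of $r$, between a red–blue pair at distance at most $r$ and all such pairs being at distance at least $(1+\beta)r$.

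Choose $p$ with $(1-p)^r=m^{-\eta}$. Draw $M=\lceil m^{3\eta}\rceil$ random coordinate projections, each keeping every coordinate independently with probability $p$. Represent a point by the set of $M$ pairs (projection index, projected value). This gives $D=2m$ sets, constructed in $\tilde O(m^{1+3\eta})$ time.

Points at distance $d$ agree under a projection with probability $(1-p)^d$. By Chernoff bounds, with high probability near pairs have similarity at least $m^{-\eta}/4$, and far pairs have similarity at most $2m^{-\eta(1+\beta)}$.

The red–blue cut therefore has weight at least $(m^{-\eta}/4)^q$ in the first case, and at most $m^2(2m^{-\eta(1+\beta)})^q$ in the second. For $q=3/(\eta\beta)$ the ratio is at least $m/8^q$. A sparsifier distinguishes the cases, contradicting Rubinstein's theorem. ∎

## 9. Conclusions and Future Directions

For weights of at most quadratic growth, the all-pairs similarity graph can be spectrally approximated in nearly linear time and with memory nearly linear in the dictionary. Neither a threshold nor short documents are needed. At constant accuracy, the optimal exponents for multi-pass memory, and for multi-round shuffle size on sets, are now determined for every fixed power.

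The corresponding question for time remains open. We reach $q=2$ in general and $q=3$ for sets of comparable size, but we prove hardness only for sufficiently large $q$. We also do not know the fewest rounds needed, or whether the factor $\epsilon^{-4}$ in Theorem 7 can always be reduced to $\epsilon^{-2}$.
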